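# Minimax-Optimal Exchange Rates between Clean and Noisy Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

How many noisy samples can replace $m$ clean ones when nothing is assumed about the task? General answers have been available for statistical query algorithms, empirical risk minimization and linear functionals. We answer the question for arbitrary tests, under any known noise channel with dominated output laws on a convex class of distributions. Consider predicting, from $n$ noisy samples, the probability that a given algorithm accepts $m$ clean samples. We prove that the minimax error for the worst algorithm equals a two-point modulus up to universal constants. These constants do not depend on $m$, $n$, the channel or the domain. Consequently, the worst-case price of noise over all composite testing problems is set by tests between two fixed distributions. Label flips of rate $\eta$ cost $\Theta(m+\eta m^2/(1-2\eta)^2)$ samples, and every channel that retains an $\alpha$ fraction of total variation distance costs $O(m^2/\alpha^2)$. The upper bounds extend to density estimation and to supervised learning without uniform convergence. Our results concern sample size only: a black-box method must take exponential time.

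## 1 Introduction

Data are often mislabeled, coarsened or perturbed before a learner sees them. When the corruption is known and leaves the distribution identifiable, one hopes that a problem solvable from clean data remains solvable at a moderate price. The direct approach would be to convert noisy samples into clean ones, but this is impossible even for label flips. On a large domain no point is seen twice, so a flipped label cannot be corrected.

We instead predict what an algorithm would do on clean data. Let $f(x_1,\dots,x_m)\in[0,1]$ be its acceptance probability. We observe $n$ draws from a noisy version $\tilde P$ of $P$ and want to estimate $P^mf=\mathbb E f(X_1,\dots,X_m)$. Our main result is

$$
\sup_f\ \inf_{\hat v}\ \sup_P\ \mathbb E\,|\hat v-P^mf|\ \asymp\ \sup\Big\{\mathrm{TV}(P^m,Q^m):\ \mathrm{LC}(\tilde P,\tilde Q)\le \frac1{2n}\Big\},
$$

where $P,Q$ range over a convex class and LC is Le Cam's symmetric $\chi^2$-divergence. The right side measures how well $m$ clean samples separate two distributions that $n$ noisy samples cannot reliably separate.

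For an individual problem, two-point bounds can be far from the truth. Testing uniformity on $k$ points at constant distance takes order $\sqrt k$ samples, although each single alternative can be rejected with $O(1)$. For the exchange rate between two kinds of data, there is no such gap.

Our contributions are the following.

- An explicit backward recursion for channels with a bounded signed inverse. It uses $O(m^2)$ noisy samples.
- An upper bound for general channels, including those with no bounded inverse, whose constant is independent of the degree $m$.
- A matching lower bound for all $m$ and $n$. It yields the exchange rates for label flips and for deconvolution.
- Conversions for estimation in metrics of negative type, for classification with infinitely many labels, and for convex losses.

### 1.1 Related Literature

Random classification noise was introduced by Angluin and Laird (1988). Kearns (1998) showed that every statistical query algorithm tolerates it. Fotakis et al. (2021) extended this to coarse labels that preserve total variation distance, with a cost polynomial in the number of labels. These reductions are computationally efficient, but they do not cover all sample-efficient algorithms, as parity learning shows.

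Natarajan et al. (2013) and van Rooyen and Williamson (2018) invert the channel inside the loss and analyze empirical risk minimization. The latter work asks how corrupted data should be priced against clean data, and gives upper and lower bounds through two different coefficients of the channel. Black-box reductions are also known from agnostic to realizable learning (Hopkins et al., 2022) and from adaptive to oblivious contamination (Blanc and Valiant, 2025).

The closest statistical results concern linear functionals. Donoho and Liu (1991), Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019) showed that a two-point modulus determines the minimax risk of each linear functional on a convex class. This is essentially the case $m=1$ of our theorem. The statement for each functional already fails at degree two (Bickel and Ritov, 1988). We show that its worst-case form holds at every degree.

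In the comparison of experiments, Mu et al. (2021) characterize Blackwell dominance in large samples for two hypotheses. The less-noisy order of Körner and Marton (1977) tensorizes (Sutter and Renes, 2014; Polyanskiy and Wu, 2017), and our exchange of one sample at a time follows the pattern of that argument. Applied to our question, that order requires the clean divergence to be at most a fixed multiple of the noisy one, which fails for label flips. We are not aware of an earlier characterization of the exchange rate over all composite tests.

## 2 Problem and Model

An *instance* is a pair $(P,\tilde P)$. Here $P$ is the law of a clean sample on $\mathcal X$, and $\tilde P$ is the law of a noisy sample on $\mathcal Y$. The instance is unknown and lies in a known set $\mathcal M$. The main example is $\tilde P=PK$ for a Markov kernel $K$, but no such kernel is required.

**Assumption 1 (Convexity).** If $(P,\tilde P)$ and $(Q,\tilde Q)$ belong to $\mathcal M$, so does $(tP+(1-t)Q,\ t\tilde P+(1-t)\tilde Q)$ for every $t\in[0,1]$.

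**Assumption 2 (Domination).** All noisy laws are absolutely continuous with respect to one probability measure $\mu$.

For an upper bound one may always replace $\mathcal M$ by its convex hull. Assumption 2 holds whenever $\mathcal Y$ is countable.

The first quantity we study is

$$
\mathcal R(m,n):=\sup_{f:\mathcal X^m\to[0,1]}\ \inf_{\hat v:\mathcal Y^n\to[0,1]}\ \sup_{(P,\tilde P)\in\mathcal M}\ \mathbb E_{\tilde P^n}\,|\hat v-P^mf|,
$$

where all functions are measurable.

A *testing problem* is a pair of arbitrary subsets of $\mathcal M$, which need not be convex. A randomized test solves it if it errs with probability at most $1/3$ on every instance in either subset. The *exchange rate* $N(m)$ is the least $n$ such that every testing problem solvable from $m$ clean samples is solvable from $n$ noisy samples.

**Notations.** For two laws $P,Q$, let $\bar P=(P+Q)/2$. Their *contrast* is $r=d(P-Q)/d(P+Q)\in[-1,1]$, so that $P=(1+r)\bar P$ and $Q=(1-r)\bar P$. Put

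$$
\mathrm{TV}=\bar P|r|,\qquad \mathrm{LC}=\bar Pr^2,\qquad \mathrm{Aff}=\bar P\sqrt{1-r^2}.
$$

The affinity Aff is multiplicative over products. We use the standard inequalities

$$
\begin{gathered}
\mathrm{TV}^2\le \mathrm{LC}\le\mathrm{TV},\qquad 1-\mathrm{LC}\le\mathrm{Aff}\le1-\tfrac12\mathrm{LC},\\
\tfrac12\mathrm{Aff}^2\le1-\mathrm{TV}\le\mathrm{Aff},\qquad \mathrm{TV}(P^k,Q^k)\le\sqrt{2k\,\mathrm{LC}(P,Q)}.
\end{gathered}\tag{1}
$$

With suprema over pairs of instances in $\mathcal M$, define

$$
\begin{aligned}
\omega(m,n)&:=\sup\{\mathrm{TV}(P^m,Q^m):\ \mathrm{LC}(\tilde P,\tilde Q)\le 1/(2n)\},\\
\Lambda(m)&:=\sup\{1/\mathrm{LC}(\tilde P,\tilde Q):\ \mathrm{LC}(P,Q)\ge1/m\}.
\end{aligned}
$$

The argument of $\Lambda$ may be any positive number, and we set $\sup\emptyset=0$ and $1/0=\infty$.

## 3 Estimation by Backward Recursion

For a fixed $f$, define the value functions

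$$
V_m=f,\qquad V_h(x_{1:h})=\int V_{h+1}(x_{1:h},x)\,P(dx).\tag{2}
$$

The target is $V_0=P^mf$. We first treat a case in which this recursion can be imitated directly.

### 3.1 A signed plug-in method

Suppose that there is a known signed kernel $W$ such that $\int W(y,\cdot)\tilde P(dy)=P$ for every instance. Suppose also that each $W(y,\cdot)$ has total mass one and variation norm at most $B$. For examples $(z,b)$ whose binary label is flipped with probability $\eta<1/2$, one can take

$$
W((z,b),\cdot)=\frac{(1-\eta)\delta_{(z,b)}-\eta\,\delta_{(z,1-b)}}{1-2\eta},\qquad B=\frac1{1-2\eta}.
$$

> **Algorithm 1.** Split $n=mk$ noisy samples into blocks $\mathcal D_0,\dots,\mathcal D_{m-1}$ of size $k$. Set $\hat V_m=f$. For $h=m-1,\dots,0$, set
> $$\hat V_h(x_{1:h})=\operatorname{clip}_{[0,1]}\Big(\frac1k\sum_{y\in\mathcal D_h}\int\hat V_{h+1}(x_{1:h},x)\,W(y,dx)\Big).$$
> Output $\hat V_0$.

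**Theorem 1.** For every instance, $\mathbb E(\hat V_0-P^mf)^2\le B^2m^2/(4n)$. Assumptions 1 and 2 are not needed.

*Proof.* Draw $X_{1:m}\sim P^m$ independently of the data, and let $e_h=\mathbb E[(\hat V_h-V_h)(X_{1:h})^2]$. Condition on $X_{1:h}$ and on the blocks after $\mathcal D_h$. The $k$ summands are then independent, have mean $P\hat V_{h+1}(X_{1:h},\cdot)$, and lie within $B/2$ of $1/2$. Clipping can only reduce the error. By Jensen's inequality,

$$
e_h\le \frac{B^2}{4k}+\mathbb E\big[\big(P(\hat V_{h+1}-V_{h+1})(X_{1:h},\cdot)\big)^2\big]\le\frac{B^2}{4k}+e_{h+1}.
$$

Since $e_m=0$, the claim follows. ∎

### 3.2 Relations to other methods

For $m=1$, Algorithm 1 is the usual unbiased correction followed by clipping. Applying that correction once to each of $m$ arguments can give a variance exponential in $m$. The combination of a signed empirical kernel with a Jensen contraction, which prevents this growth, was used by Duan and Wang (2020) to analyze fitted Q-iteration.

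Algorithm 1 produces no clean samples, and it evaluates $f$ exponentially often. Neither feature can be avoided. Let features be uniform on $[k]$ and labeled by a uniformly random $g:[k]\to\{0,1\}$. Call an $m$-tuple of examples *genuine* if its features are distinct and its labels agree with $g$.

**Proposition 1.** Under label flips of rate $\eta\in(0,1/2)$, a list of $L$ tuples computed from $n$ noisy samples contains a genuine tuple with probability at most $L(1-\eta)^m+n^2/k$.

*Proof.* The observed features are distinct except with probability $n^2/k$. Given such a sample, the values of $g$ are independent, and each takes either value with probability at most $1-\eta$. Apply a union bound. ∎

A clean sample is genuine with probability at least $1-m^2/k$. So clean samples cannot be simulated at a cost independent of $k$. Moreover, a method with only oracle access to $f$ needs $\Omega((1-\eta)^{-m})$ evaluations to distinguish the indicator of genuine tuples from $f=0$, when $k$ is large.

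## 4 Finite-Sample Upper Bound

Theorem 1 is loose for weak noise and does not apply when the inverse is unbounded. The next theorem covers both cases. Its proof is in Appendix A.

**Theorem 2 (Upper bound).** Under Assumptions 1 and 2, for all $m,n\ge1$,

$$
\mathcal R(m,n)\le 5000\,\omega(m,n).
$$

**The case of testing.** Suppose that $n>\Lambda(Cm)$. Then every pair with $\mathrm{LC}(\tilde P,\tilde Q)\le1/(2n)$ has $\mathrm{LC}(P,Q)<1/(Cm)$. By (1),

$$
\mathcal R(m,n)\le5000\sqrt{2/C}.\tag{3}
$$

Choose $C$ so that the right side is below $1/18$. Estimate the acceptance probability of a clean test and threshold it at $1/2$. By Markov's inequality, the new test errs with probability at most $1/3$. This proves the following.

**Corollary 1.** There is a universal constant $C$ such that $N(m)\le\Lambda(Cm)+1$.

**The case of information-preserving channels.** Call $\mathcal M$ *$\alpha$-informative* if $\mathrm{TV}(\tilde P,\tilde Q)\ge\alpha\,\mathrm{TV}(P,Q)$ for all pairs of instances. Then (1) and subadditivity of TV give $\omega(m,n)\le m/(\alpha\sqrt{2n})$ and $\Lambda(m)\le m^2/\alpha^2$.

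**Corollary 2.** If $\mathcal M$ is also $\alpha$-informative, then $\mathcal R(m,n)=O(m/(\alpha\sqrt n))$ and $N(m)=O(m^2/\alpha^2)$.

If a known, possibly feature-dependent, channel is $\alpha$-informative on label distributions, it is $\alpha/3$-informative on joint distributions (Appendix B.1). For sample complexity, Corollary 2 therefore extends the coarse-label reduction of Fotakis et al. (2021) from statistical queries to all tests, with no dependence on the number of labels.

### 4.1 Proof Outline

By a minimax theorem, it suffices to bound the Bayes risk under a finite prior. Let $G(h,j)$ be the Bayes risk of estimating $V_h(X_{1:h})$ from $X_{1:h}$ and $j$ noisy samples. We want to bound $G(0,n)$, while at $h=m$ the target is observed exactly.

**The value of one sample.** We use a smoothed absolute loss with bounded derivative. Tilting the posterior up and down by this derivative produces two instances of $\mathcal M$. One more noisy sample reduces $G$ by at least a multiple of their noisy divergence. Passing from $h$ to $h+1$ reduces it by at most a Huber-type clean divergence, plus a martingale variance term.

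**Comparing the two divergences.** A characteristic-function argument bounds the Huber divergence through $\omega(m,n)$. This gives

$$
G(h,j)-G(h+1,j)\le\delta_h+\lambda\,[G(h,j)-G(h,j+1)],
$$

where $\lambda$ is of order $n/m$ and $\sum_h\delta_h$ is of order $\omega(m,n)$. No factor of $m$ is lost, because the martingale variances sum to at most $1/4$.

**Interpolation.** With Poisson sample sizes, the last display becomes a differential inequality. We integrate it along a line that trades clean samples for noisy ones, and repeat over a geometric sequence of smoothing scales.

## 5 Minimax Lower Bound

**Theorem 3 (Lower bound).** For every $\mathcal M$ and all $m,n\ge1$,

$$
\mathcal R(m,n)\ge\frac{\omega(m,n)}{16},\qquad N(m)\ge\frac{\Lambda(m/3)}{18}.
$$

*Proof.* Take two instances with $\mathrm{LC}(\tilde P,\tilde Q)\le1/(2n)$. By (1), the affinity of $\tilde P^n$ and $\tilde Q^n$ is at least $1/2$, so $1-\mathrm{TV}(\tilde P^n,\tilde Q^n)\ge1/8$. Choose $f$ with $P^mf-Q^mf=\mathrm{TV}(P^m,Q^m)$. The risks of any estimator on the two instances sum to at least $\mathrm{TV}(P^m,Q^m)/8$.

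Next take two instances with $\mathrm{LC}(P,Q)\ge3/m$. The likelihood ratio test on $m$ clean samples has total error at most $e^{-3/2}<1/3$. A successful noisy test requires $\mathrm{TV}(\tilde P^n,\tilde Q^n)\ge1/3$. By (1), this forces $n\ge1/(18\,\mathrm{LC}(\tilde P,\tilde Q))$. ∎

Under Assumptions 1 and 2, we have thus shown

$$
\mathcal R(m,n)\asymp\omega(m,n),\qquad \tfrac1{18}\Lambda(m/3)\le N(m)\le\Lambda(Cm)+1.\tag{4}
$$

**Remark.** Convexity cannot be dropped. Let the clean sample be a fixed $x\in\mathbb F_2^d$, and let a noisy sample be $(a,\langle a,x\rangle)$ with $a$ uniform. Any two distinct noisy laws have $\mathrm{LC}=1/2$. Yet the first bit of $x$ requires $\Omega(d)$ noisy samples, since the first basis vector lies in the span of $n$ random vectors with probability at most $2^{n-d}$.

**Two examples.** The calculations are in Appendix B.

1. *Label flips.* Let $P$ range over all laws on $\mathcal Z\times\{0,1\}$, with $\mathcal Z$ countable, and flip labels with probability $\eta\in[0,1/2)$. For $m\ge6$, with universal constants,
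$$N(m)\asymp m+\frac{\eta\,m^2}{(1-2\eta)^2}.$$
The hardest problem is to decide whether a rare label occurs at all.

2. *Deconvolution.* Let $P$ range over densities $p$ on $\mathbb R/\mathbb Z$ with values in $[1/2,3/2]$ and $\sum_k|k|^{2s}|\hat p_k|^2\le1$, where $s>0$. Add independent noise whose Fourier coefficients have modulus of order $|k|^{-\beta}$ for $k\neq0$. For large $m$, with constants depending on $s$ and the noise,
$$N(m)\asymp m^{1+\beta/s}.$$

## 6 Extension to Estimation and Learning

Proposition 1 shows that some search problems cannot be converted. Standard estimation and learning problems can be.

A metric $d$ has *negative type* if $\sqrt d$ embeds isometrically in a Hilbert space. Examples are the Euclidean, total variation, Hellinger and discrete metrics. In parts 2 and 3 below, a clean sample is a feature-label pair and the feature space is countable.

**Theorem 4.** Let Assumptions 1 and 2 hold, and let $\mathcal M_0\subseteq\mathcal M$ be arbitrary. There is a universal constant $C$ such that the following hold.

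1. *(Estimation.)* Let $\theta$ map $\mathcal M_0$ into a separable metric space of negative type. Suppose that $m$ clean samples estimate $\theta$ within $\rho>0$ with probability at least $0.9$ on $\mathcal M_0$. Then any $n>\Lambda(Cm)$ noisy samples estimate it within $3\rho$ with probability at least $0.9$.

2. *(Realizable classification.)* Let the label set be countable, and suppose that labels are a function of the features on each instance of $\mathcal M_0$. If $m$ clean samples give expected error at most $\varepsilon\le1/2$ on $\mathcal M_0$, then $O((\Lambda(Cm)+1)\log(1/\varepsilon))$ noisy samples give expected error at most $11\varepsilon$.

3. *(Convex losses.)* Let predictions lie in $[0,1]$, with a bounded loss that is convex and 1-Lipschitz in the prediction. For every learner using $m$ clean samples and every $n$, there is a learner using $n$ noisy samples whose expected clean risk is larger by at most $5000\,\omega(m,n)$, on every instance.

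The proof is in Appendix C. In particular, a class of distributions on a countable domain that is learnable in total variation remains learnable through any $\alpha$-informative channel with countable output. The same holds for multiclass problems with infinitely many labels, where empirical risk minimization can fail even on clean data (Daniely and Shalev-Shwartz, 2014).

## 7 Summary

We determined, up to universal constants, how accurately noisy data can predict the acceptance probability of an arbitrary algorithm on clean data. The answer is a two-point modulus, and it also gives the worst-case exchange rate for testing. Particular problems may of course be cheaper than the worst one. We do not know whether Theorem 4 extends to all metrics, or what the exchange rate for label flips is among property testing problems with a fixed proximity parameter.

# Appendices

## A Proof of the Upper Bound

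The theorem is trivial if $\omega(m,n)\ge2/5$. Otherwise fix any $\tau$ with $\omega(m,n)<\tau<2/5$. We prove that $\mathcal R(m,n)\le5000\tau$, and then let $\tau$ decrease to $\omega(m,n)$.

### A.1 Reduction to Bayes risk

We use the minimax theorem of Fan (1953). Let $U$ be a compact convex subset of a Hausdorff topological vector space, and let $\Pi$ be convex. If $L(u,\pi)$ is convex and lower semicontinuous in $u$ and concave in $\pi$, then $\min_u\sup_\pi L=\sup_\pi\min_uL$.

The estimators with values in $[0,1]$ form a closed, bounded, convex subset of $L^2(\mu^n)$, which is therefore weakly compact. The risk on each instance is convex. It is norm-continuous by Assumption 2 and bounded convergence, and hence weakly lower semicontinuous.

Take $\Pi$ to be the finitely supported priors on $\mathcal M$. It follows that the minimax risk is attained and equals the supremum of the Bayes risks over $\Pi$. The same argument applies to squared error for estimators with values in the unit ball of a separable Hilbert space.

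### A.2 A one-sample consequence of the modulus

Let $\phi(x)=\min\{x^2,|x|\}$.

**Lemma A.1.** If $P,Q$ have contrast $r$ and $\mathrm{TV}(P^m,Q^m)\le\tau$, then $m\bar P\phi(r/\tau)\le9$.

*Proof.* Suppose that $\Gamma:=m\bar P\phi(r/\tau)>9$. Put $a=\Gamma^{-1/2}\operatorname{clip}_{[-1,1]}(r/\tau)$. Then

$$
|a|\le1,\qquad m\bar Pa^2\le1,\qquad m\bar P[ra]=\tau\sqrt\Gamma.
$$

Let $c_0=\bar Pe^{ia}$ and $c_1=\bar P[re^{ia}]$. Since $\operatorname{Re}c_0\ge1-1/(2m)$, we have $|c_0|^m\ge1/2$. Since $r$ and $a$ have the same sign,

$$
m|c_1|\ge m\bar P[r\sin a]\ge\tfrac56\tau\sqrt\Gamma>\tfrac52\tau.
$$

For $t\in[0,1]$, consider the channel that replaces its input by a draw from $\bar P$ with probability $1-t$. It maps $P,Q$ to $(1\pm tr)\bar P$. So the $m$-fold products of these laws are within $\tau$ in total variation. Testing them against $\exp(i\sum_ja(x_j))$ gives

$$
2\tau\ge|c_0|^m\,\big|(1+\zeta)^m-(1-\zeta)^m\big|,\qquad \zeta=tc_1/c_0.
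$$

Since $|c_0|\le1$, we may choose $t$ so that $y:=m|\zeta|=\min\{1,m|c_1|\}$. Then $y>\frac52\tau$. The binomial expansion gives

$$
\big|(1+\zeta)^m-(1-\zeta)^m\big|\ge2y-2(\sinh y-y)\ge\tfrac85y.
$$

Hence $\tau\ge\frac25y>\tau$, a contradiction. ∎

**Lemma A.2.** Let $\kappa\ge\tau$. For two instances with clean contrast $r$ and $\ell=\mathrm{LC}(\tilde P,\tilde Q)$,

$$
\bar P\phi(r/\kappa)\le\frac9m\Big(1+\frac{2n\tau^2}{\kappa^2}\,\ell\Big).
$$

*Proof.* Let $t=\min\{\tau/\kappa,(2n\ell)^{-1/2}\}\le1$. Mix the two instances with weights $(1\pm t)/2$, in both orders. The resulting pair lies in $\mathcal M$ and has the same midpoints. Its clean contrast is $tr$, and its noisy divergence is $t^2\ell\le1/(2n)$.

By the definition of $\omega$ and Lemma A.1, $\bar P\phi(tr/\tau)\le9/m$. Now use $\phi(Ax)\le A^2\phi(x)$ with

$$
A=\frac{\tau}{t\kappa}=\max\Big\{1,\frac{\tau\sqrt{2n\ell}}{\kappa}\Big\}. \qquad ∎
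$$

### A.3 Exchanging one sample

Fix $f$ and a finite prior. Draw an instance from the prior. Given the instance, draw independent sequences $X_1,\dots,X_m\sim P$ and $Y_1,Y_2,\ldots\sim\tilde P$.

Write $V_h$ for the random variable $V_h(X_{1:h})$ from (2), and let $D_h=V_{h+1}-V_h$. Given the instance, these are martingale differences, so

$$
\sum_{h<m}\mathbb ED_h^2\le\tfrac14.
$$

Fix $\kappa\in[\tau,1]$ and define the loss

$$
\psi(x)=\sqrt{\kappa^2+x^2}+\tfrac\kappa2x^2.
$$

It satisfies $\kappa\le\psi''\le2/\kappa$ and $\psi(x)\ge|x|$ on $\mathbb R$. On $[-1,1]$ it also satisfies $|\psi'|\le2$ and $\psi(x)\le|x|+\frac32\kappa$.

For $h\le m$, let $\hat v_{h,j}$ minimize $\mathbb E[\psi(c-V_h)\mid X_{1:h},Y_{1:j}]$ over $c\in\mathbb R$. The minimizer is unique and lies in $[0,1]$. It is measurable because it depends continuously on the finitely many posterior weights and values. Set

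$$
G(h,j)=\mathbb E\,\psi(\hat v_{h,j}-V_h).
$$

Since $V_m$ is observed, $G(m,j)=\kappa$. Extend the definition by $G(h,j)=\kappa$ for $h>m$.

**Lemma A.3.** Let $\lambda=72n\tau^2/(m\kappa^2)$. Let $\delta_h=36\kappa/m+\frac\kappa2\mathbb ED_h^2$ for $h<m$, and $\delta_h=0$ otherwise. For all $h,j\ge0$,

$$
G(h,j)-G(h+1,j)\le\delta_h+\lambda\,[G(h,j)-G(h,j+1)].
$$

*Proof.* We may assume $h<m$. Put $\mathcal F=\sigma(X_{1:h},Y_{1:j})$ and

$$
u=\tfrac12\psi'(\hat v_{h,j}-V_h)\in[-1,1].
$$

Optimality gives $\mathbb E[u\mid\mathcal F]=0$. Given $\mathcal F$, the variable $u$ is a function of the instance. By Assumption 1, the pairs

$$
P_\pm=\mathbb E[(1\pm u)P\mid\mathcal F],\qquad \tilde P_\pm=\mathbb E[(1\pm u)\tilde P\mid\mathcal F]
$$

are instances of $\mathcal M$. Their midpoints are the conditional laws of $X_{h+1}$ and $Y_{j+1}$ given $\mathcal F$. By Bayes' rule, their contrasts at these points are

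$$
r=\mathbb E[u\mid\mathcal F,X_{h+1}],\qquad \tilde r=\mathbb E[u\mid\mathcal F,Y_{j+1}].
$$

Applying Lemma A.2 conditionally on $\mathcal F$ and averaging gives

$$
\mathbb E\phi(r/\kappa)\le\frac9m\Big(1+\frac{2n\tau^2}{\kappa^2}\,\mathbb E\tilde r^2\Big).\tag{5}
$$

*A noisy sample.* After seeing $Y_{j+1}$, we may use the estimator $\hat v_{h,j}-\kappa\tilde r$. Since $\psi''\le2/\kappa$ and $\mathbb E[u\tilde r]=\mathbb E\tilde r^2$,

$$
G(h,j+1)\le G(h,j)-2\kappa\,\mathbb E[u\tilde r]+\kappa\,\mathbb E\tilde r^2=G(h,j)-\kappa\,\mathbb E\tilde r^2.\tag{6}
$$

*A clean sample.* Let $a=\hat v_{h+1,j}-\hat v_{h,j}\in[-1,1]$. Since $\psi''\ge\kappa$,

$$
G(h+1,j)\ge G(h,j)+2\,\mathbb E[u(a-D_h)]+\tfrac\kappa2\,\mathbb E(a-D_h)^2.
$$

We have $\mathbb E[uD_h]=0$, because $D_h$ has mean zero given $\mathcal F$ and the instance. We have $\mathbb E[ua]=\mathbb E[ra]$, because $a$ is determined by $\mathcal F$ and $X_{h+1}$. Also $(a-D_h)^2\ge a^2/2-D_h^2$. Finally, for $|a|\le1$,

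$$
2|ra|-\tfrac\kappa4a^2\le\min\{4r^2/\kappa,\ 2|r|\}\le4\kappa\,\phi(r/\kappa).
$$

Together these give

$$
G(h,j)-G(h+1,j)\le4\kappa\,\mathbb E\phi(r/\kappa)+\tfrac\kappa2\,\mathbb ED_h^2.\tag{7}
$$

Substitute (5) into (7), and bound $\kappa\,\mathbb E\tilde r^2$ by (6). ∎

### A.4 Completing the proof of Theorem 2

Let $\mathcal B(t)$ be the Bayes absolute error for estimating $P^mf$ from $\mathrm{Poisson}(t)$ noisy samples, maximized over $f$ and over finite priors. Clearly $\mathcal B(t)\le1/2$.

**Lemma A.4.** For all $t\ge0$ and $\kappa\ge\tau$,

$$
\mathcal B\big(t+144n\tau^2/\kappa^2\big)\le\tfrac13\mathcal B(t)+38\kappa.
$$

*Proof.* The claim is trivial for $\kappa>1$. Otherwise fix $f$ and a prior. Let $\mathcal G(s,t)=\mathbb EG(H_s,J_t)$, where $H_s$ and $J_t$ are independent Poisson variables with means $s$ and $t$.

Differentiating in a Poisson mean produces an expected forward difference. Lemma A.3 therefore gives

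$$
\partial_s\mathcal G-\lambda\,\partial_t\mathcal G\ge-\mathbb E\,\delta_{H_s}.
$$

Integrate along $s\mapsto(s,\ t+\lambda(2m-s))$ for $0\le s\le2m$. Since $\int_0^\infty\mathbb P(H_s=h)\,ds=1$ for every $h$,

$$
\mathcal G(0,t+2m\lambda)\le\mathcal G(2m,t)+\sum_h\delta_h\le\mathcal G(2m,t)+\big(36+\tfrac18\big)\kappa.\tag{8}
$$

Here $2m\lambda=144n\tau^2/\kappa^2$. The left side is at least the Bayes absolute error, because $\psi(x)\ge|x|$.

It remains to bound $\mathcal G(2m,t)$. For $h<m$, condition on $X_{1:h}$. The posterior is again a finite prior, and $V_h=P^mf'$ for the function $f'(x_{1:m})=f(X_{1:h},x_{h+1:m})$. Using a posterior median as the estimator gives

$$
\mathbb EG(h,J_t)\le\mathcal B(t)+\tfrac32\kappa.
$$

For $h\ge m$ we have $G(h,\cdot)=\kappa$. By Cantelli's inequality,

$$
\mathbb P(H_{2m}\le m-1)\le\frac{2m}{2m+(m+1)^2}\le\frac13.
$$

Thus $\mathcal G(2m,t)\le\frac13\mathcal B(t)+\frac32\kappa$. Substitute this into (8) and take the supremum over $f$ and the prior. ∎

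Now let $\kappa_k=20\cdot2^k\tau$ and $t_k=192n\tau^2/\kappa_k^2$ for $k\ge0$. Then $t_k-t_{k+1}=144n\tau^2/\kappa_k^2$. Iterating Lemma A.4 yields

$$
\mathcal B(t_0)\le38\kappa_0\sum_{k\ge0}(2/3)^k=2280\,\tau.
$$

Since $t_0=0.48n$, Markov's inequality gives $\mathbb P(J_{t_0}\le n)\ge1/2$. Bayes risk is nonincreasing in the sample size. So for every $f$ and every finite prior, the Bayes risk with exactly $n$ samples is at most $2\mathcal B(t_0)\le4560\,\tau$. Appendix A.1 completes the proof. ∎

## B Calculations for Particular Channels

### B.1 Channels acting on labels

Let features and labels be countable. Suppose that a label channel $K$ satisfies $\|vK\|_1\ge\alpha\|v\|_1$ for all vectors $v$ that sum to zero, where $\alpha\le1$.

Let $v$ have sum $\sigma$. Subtracting $\sigma$ times a point mass gives

$$
\|vK\|_1\ge\alpha(\|v\|_1-|\sigma|)-|\sigma|.
$$

Also $\|vK\|_1\ge|\sigma|$. Hence $\|vK\|_1\ge\frac\alpha3\|v\|_1$. Apply this to $v=(P-Q)(z,\cdot)$ and sum over the features $z$.

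### B.2 Label flips

Write $\Delta=P-Q$ and $M=P+Q$, and let $\tilde\Delta,\tilde M$ be their noisy versions. A subscript $z$ denotes the sum over both labels at the feature $z$. Then $\mathrm{LC}(P,Q)=\frac12\sum\Delta^2/M$, with $0/0=0$.

For $\gamma>0$, the following hold at each point $(z,b)$:

$$
\frac{\Delta^2}M\le\frac{\Delta^2}{\max\{M,\gamma M_z\}}+\gamma M_z,\qquad
\Delta=\frac{\tilde\Delta-\eta\tilde\Delta_z}{1-2\eta},\qquad
\tilde M\le\Big(1+\frac\eta\gamma\Big)\max\{M,\gamma M_z\}.
$$

They imply

$$
\frac{\Delta^2}M\le\frac2{(1-2\eta)^2}\Big[\Big(1+\frac\eta\gamma\Big)\frac{\tilde\Delta^2}{\tilde M}+\frac{\eta^2}\gamma\,\frac{\tilde\Delta_z^2}{M_z}\Big]+\gamma M_z.
$$

By the Cauchy–Schwarz inequality, $\tilde\Delta_z^2/M_z\le\sum_b\tilde\Delta^2/\tilde M$. Summing and using $2\eta^2\le\eta$ gives

$$
\mathrm{LC}(P,Q)\le2\gamma+\frac{2(1+2\eta/\gamma)}{(1-2\eta)^2}\,\mathrm{LC}(\tilde P,\tilde Q).
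$$

With $\gamma=1/(4m)$ we obtain $\Lambda(m)\le4m(1+8\eta m)/(1-2\eta)^2$. Considering $\eta\le1/4$ and $\eta>1/4$ separately, this is $O(m+\eta m^2/(1-2\eta)^2)$.

For the lower bound, let $m\ge2$ and use a single feature. Let its label be $1$ with probability $0$ under $P$ and $2/m$ under $Q$. Then $\mathrm{LC}(P,Q)\ge1/m$. With $e=2(1-2\eta)/m$, we have $\mathrm{LC}(\tilde P,\tilde Q)\le e^2/(2\eta+e)$. Hence

$$
\Lambda(m)\ge\frac m2+\frac{\eta m^2}{2(1-2\eta)^2}.
$$

Now apply (4).

### B.3 Deconvolution

All clean and noisy densities lie in $[1/2,3/2]$. So each LC divergence lies between $1/6$ and $1/2$ times the corresponding squared $L^2$ distance. Splitting the Fourier series at frequency $J$ gives

$$
\|p-q\|_2^2\lesssim J^{2\beta}\|\tilde p-\tilde q\|_2^2+J^{-2s}.
$$

Taking $J$ to be a large multiple of $m^{1/(2s)}$ shows that $\Lambda(m)\lesssim m^{1+\beta/s}$.

Conversely, for $m\ge64$ take $p=1$ and $q=1+a\cos(2\pi kx)$, where $a=4/\sqrt m$ and $k=\lfloor a^{-1/s}\rfloor$. Both densities belong to the class. They satisfy $\mathrm{LC}(P,Q)\ge1/m$ and $\mathrm{LC}(\tilde P,\tilde Q)\lesssim a^2k^{-2\beta}\asymp m^{-1-\beta/s}$. Now apply (4).

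## C Proof of Theorem 4

**Lemma C.1.** Let $f$ map $\mathcal X^m$ into the unit ball of a separable Hilbert space, and let $F=P^mf$. There is an estimator from $n$ noisy samples with $\mathbb E\|\hat F-F\|^2\le4\sqrt{\mathcal R(m,n)}$ on every instance.

*Proof.* By Appendix A.1, it suffices to treat a finite prior. The Bayes squared error is a sum over the coordinates of an orthonormal basis. The sum over the first $k$ coordinates equals the Bayes squared error for $P^mf_\sigma$, averaged over independent uniform signs $\sigma_i$, where $f_\sigma=\sum_{i\le k}\sigma_if_i$.

Clip $f_\sigma$ to $[-T,T]$. The mean of the clipped function can be estimated with squared error at most $4T^2\mathcal R(m,n)$. The remainder is at most $f_\sigma^2/(4T)$ in absolute value, and $\mathbb E_\sigma f_\sigma^4\le3$. So the averaged squared error is at most

$$
8T^2\mathcal R(m,n)+\frac3{8T^2}.
$$

Optimize over $T$ and let $k\to\infty$. ∎

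**Part 1.** By Schoenberg's theorem (1938), $e^{-d/(2\rho)}$ is a positive definite kernel when $d$ has negative type. So there is a continuous map $\Psi$ into the unit sphere of a separable Hilbert space with

$$
\langle\Psi(a),\Psi(b)\rangle=e^{-d(a,b)/(2\rho)}.
$$

Let $\hat\theta$ be the clean estimator, and put $F=\mathbb E\Psi(\hat\theta)$. On $\mathcal M_0$,

$$
\begin{aligned}
\langle F,\Psi(\theta)\rangle&\ge0.9e^{-1/2}>0.545,\\
\langle F,\Psi(a)\rangle&\le0.9e^{-1}+0.1<0.432\quad\text{whenever }d(a,\theta)>3\rho.
\end{aligned}
$$

Choose $C$ large. By (3), Lemma C.1 and Markov's inequality, $\|\hat F-F\|\le0.05$ with probability at least $0.9$. Output the first point $a$ of a fixed countable dense set that maximizes $\langle\hat F,\Psi(a)\rangle$ to within $0.01$. On the above event, $\langle F,\Psi(a)\rangle>0.435$, so $d(a,\theta)\le3\rho$.

**Part 2.** For each feature $z$, let $\mathcal M_z\subseteq\mathcal M_0$ contain the instances on which $z$ has positive mass and the clean learner labels it correctly with probability at least $0.9$. Apply part 1 to $\mathcal M_z$, with the discrete metric on labels and $\rho=1/4$. A plurality vote over $O(\log(1/\varepsilon))$ independent batches then errs at $z$ with probability at most $\varepsilon$ on $\mathcal M_z$. The same batches are used for all features.

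Fix an instance of $\mathcal M_0$. By Markov's inequality, the features $z$ for which it lies outside $\mathcal M_z$ have total mass at most $10\varepsilon$. The expected error is therefore at most $11\varepsilon$.

**Part 3.** For each feature $z$, let $f_z(x_{1:m})$ be the clean learner's prediction at $z$, averaged over its internal randomness. By convexity, the predictor $z\mapsto P^mf_z$ has risk at most the expected risk of that learner. Estimate each $P^mf_z$ from the same noisy sample by Theorem 2. Since the loss is 1-Lipschitz, the expected risk increases by at most $5000\,\omega(m,n)$. ∎
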